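# Matching Gaussian Power in Exponential Dimension: Two-Sample Mean Tests for High-Dimensional Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean tests for high-dimensional compositional data are usually designed in a Gaussian model and then justified for non-Gaussian data, one statistic at a time. We ask whether the power of *every* Gaussian test can be retained. For sub-Gaussian log-abundances with a given variance proxy, the answer is yes when $\log p=o(n)$. An arbitrarily small fraction of additional samples suffices to match the size of any Gaussian test and its power at all alternatives simultaneously. Hence every Gaussian detection boundary carries over with its sharp constant, under arbitrary dependence among taxa. For moment conditions, the answer is no. However many moments are bounded, there are problems of polynomial dimension, with identity covariance, that one Gaussian observation solves and $N$ non-Gaussian observations do not. Under finite variance, a polynomial loss already occurs at $p\le n^{2+\eta}$ for every $\eta>0$. The proofs use an entropy interpolation between the two experiments and a construction from Reed–Muller codes.

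## 1 Introduction

Sequencing studies record the relative abundances of many taxa in comparatively few subjects. A basic task is to decide whether two groups differ in mean log-abundance, up to the common shift that relative abundances cannot identify (Aitchison, 1982).

Many tests address this task. Quadratic-type tests target dense differences (Chen and Qin, 2010), and maximum-type tests target sparse ones (Cai, Liu and Xia, 2014; Cao, Lin and Li, 2018). Thresholding tests cover an intermediate range (Zhong, Chen and Xu, 2013). Following the power enhancement principle of Fan, Liao and Yao (2015), Li, Xue, Yang and Yu (2024) combined the first two types for compositional data. They allow nearly exponential dimension, and they replace sub-Gaussian tails by moment conditions.

Each of these results concerns a particular statistic and particular alternatives. The Gaussian theory is much richer. It gives optimal tests and sharp boundaries for sparse, correlated, block-structured and tree-structured signals (Ingster and Suslina, 2003; Donoho and Jin, 2004; Hall and Jin, 2010; Butucea and Ingster, 2013; Arias-Castro et al., 2008). Arbitrary sets of alternatives have also been studied (Abdalla, Paouris and Vershynin, 2026). Two questions follow. Is all of this power available for non-Gaussian data in exponential dimension? Does passing from sub-Gaussian tails to moment conditions give any of it up?

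This paper answers both questions. Theorems 1 and 2 show that, for sub-Gaussian data with $\log p=o(n)$, every Gaussian test can be matched in size and power using $(1+\eta)n$ samples, for any $\eta>0$. No convexity, sparsity, independence or mixing condition is imposed. Theorem 3 shows that no finite number of bounded moments gives such a result, even in polynomial dimension. Its fourth-moment example satisfies the assumptions of Li et al. (2024).

Gaussian approximation cannot give the positive result, because it covers restricted classes of rejection regions, such as rectangles (Chernozhukov, Chetverikov and Kato, 2017). The sub-Gaussian comparison theorem (van Handel, 2025) covers convex functions and loses a constant factor. Kunisky (2024) proves universality of low coordinate degree tests for known channels acting independently on coordinates. A recent preprint (arXiv:2612.13856) compares minimax confidence radii in a sample with those in its Gaussian summary. On the negative side, heavy tails are known to alter sparse detection rates (Li, Chen, Wang and Yu, 2023). To our knowledge, neither a comparison of all tests at all alternatives in exponential dimension, nor its failure in polynomial dimension under arbitrarily many moments, has been shown before.

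Several tools come from earlier work. Interpolation between Poisson and Gaussian models was used for spin glasses by Guerra and Toninelli (2004). Our replacement argument follows Mossel, O'Donnell and Oleszkiewicz (2010). Polynomial approximation through analytic continuation of a semigroup appears in Eskenazis and Ivanisvili (2020). The lower bound restricts polynomials to random low-degree graphs, as in low-degree testing (Rubinfeld and Sudan, 1996). It also uses a rank count related to Nie and Wang (2015), and soft covering (Han and Verdú, 1993).

Section 2 formulates the problem and describes the test. Section 3 states the results, and Section 4 concludes. All proofs are in the supplement.

## 2 Methodology

### 2.1 Mean Tests for High-Dimensional Compositional Data

In group $k\in\{1,2\}$, let $\delta^{(k)}_1,\dots,\delta^{(k)}_{n_k}\in\mathbb R^p$ be i.i.d. log-basis vectors with mean $\nu^{(k)}$. The groups are independent. Observing the compositions is equivalent to observing the centered log-ratios $G\delta_i^{(k)}$, where $G=I_p-p^{-1}1_p1_p^\top$. With $\mu=G(\nu^{(1)}-\nu^{(2)})$, the problem is
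$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0 .$$
For Gaussian log-bases with known covariances $\Omega^{(k)}$, it reduces to observing
$$Z\sim N(\mu,V),\qquad V=G\big(\Omega^{(1)}/n_1+\Omega^{(2)}/n_2\big)G .$$

Taking differences of block averages and standardizing gives a canonical form. We observe i.i.d. vectors $W_1,\dots,W_N\in\mathbb R^d$, where $d=p-1$, from a law $P$ with mean $\mu_P$. Let $\mathcal P$ be the class of laws with
$$E_P\exp\langle v,W-\mu_P\rangle\le\exp(|v|^2/2)\quad\text{for all }v\in\mathbb R^d. \tag{2.1}$$
A *Gaussian test of precision $n$* is any measurable $\varphi:\mathbb R^d\to[0,1]$ applied to an $N(\mu,I_d/n)$ observation. We write $\beta(\mu)$ for its rejection probability.

### 2.2 The Proposed Power-Enhanced Test

Fix a Gaussian test $\varphi$. Suppose for now that finite priors on null and alternative laws are given, with $N$-sample mixtures $\bar P_0$ and $\bar P_1$. The test has two components.

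The first is the screening rule
$$J=1\{d\bar P_1/d\bar P_0>1/\varepsilon\},$$
which rejects with probability at most $\varepsilon$ under $\bar P_0$.

The second is a U-statistic. We approximate a smoothed version of $\varphi$ by a polynomial $g$ of degree $k$. For $m\le N$, let $\Gamma(\mu)$ be the mean of $g$ under $N(\mu,I_d/m)$, and set
$$T=\sum_{l=0}^k\frac1{l!\,(m)_l}\sum_{i_1,\dots,i_l\le m\ \text{distinct}}\nabla^l\Gamma(0)[W_{i_1},\dots,W_{i_l}], \tag{2.2}$$
where $(m)_l=m(m-1)\cdots(m-l+1)$. For $\Gamma(\mu)=|\mu|^2$, this is the one-sample Chen–Qin statistic. The test is
$$\psi=\max\{J,[T]\},\qquad [T]=\min\{1,\max(0,T)\}.$$

The two components complement each other. The alternatives that $J$ misses turn out to carry bounded information in the Gaussian model. On most of them, a polynomial of bounded degree reproduces the power of $\varphi$. A minimax argument then gives one test that works without priors.

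## 3 Theoretical Properties

We use two assumptions for the two-sample problem.

**Assumption 1.** There are given positive definite matrices $\Omega^{(1)},\Omega^{(2)}$ such that, for $k=1,2$ and all $\alpha\in\mathbb R^p$,
$$E\exp\{\alpha^\top(\delta^{(k)}-\nu^{(k)})\}\le\exp(\alpha^\top\Omega^{(k)}\alpha/2).$$

**Assumption 2.** $\min(n_1,n_2)\to\infty$ and $\log p=o\{\min(n_1,n_2)\}$.

**Remark 1.** The matrices $\Omega^{(k)}$ are variance proxies, and the test may depend on them. The laws and their true covariances are unknown. They may be degenerate, differ between groups, and vary with the signal. For comparison, Li et al. (2024) require at least $(\log p)^{10}=o(n_1+n_2)$, together with conditions on eigenvalues and correlations. Their tests are explicit and need no variance proxy.

The main result is stated first in the canonical form.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For $\varepsilon,\eta\in(0,1)$ there is $N_0=N_0(\varepsilon,\eta)$ such that, for all $d\ge1$, all $N\ge\max\{N_0,(1+\eta)n\}$ and every Gaussian test $\varphi$ of precision $n$, some test $\psi(W_1,\dots,W_N)$ satisfies*
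$$E_P\psi\le\beta(0)+\varepsilon\quad\text{for all }P\in\mathcal P\text{ with }\mu_P=0, \tag{3.1}$$
$$E_P\psi\ge\beta(\mu_P)-\varepsilon\quad\text{for all }P\in\mathcal P\text{ with }0<|\mu_P|\le e^{c\eta^2N}. \tag{3.2}$$
*If $\log d\le c\eta^2N$, then $\psi$ can be chosen so that (3.2) holds for all $\mu_P\neq0$.*

The dimension thus matters only for signals of exponentially large length. The next theorem returns to compositions.

**Theorem 2 (Asymptotic Size and Power).** *Suppose Assumptions 1 and 2 hold, and fix $\eta>0$. Take any sequence of tests based on $Z\sim N(\mu,(1+\eta)V)$, with power functions $\beta$. There are tests $\psi$ based on the compositions such that*
$$\sup_{H_0}E\psi\le\beta(0)+o(1),\qquad \inf_{H_1}\{E\psi-\beta(\mu)\}\ge-o(1).$$
*The supremum and infimum range over all laws satisfying Assumption 1.*

**Remark 2.** Fix $\alpha\in(0,1)$ and arbitrary sets $\Theta$ of alternatives. Let $\Pi(\Theta)$ be the maximin power at level $\alpha$ under Assumption 1, and let $\Pi_G(\Theta,V)$ be its Gaussian counterpart. Then
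$$\Pi_G\big(\Theta,(1+\eta)V\big)-o(1)\le\Pi(\Theta)\le\Pi_G(\Theta,V).$$
The first inequality follows from Theorem 2, after multiplying $\psi$ by $1-o(1)$ to obtain level $\alpha$. The second holds because Gaussian log-bases satisfy Assumption 1. So every Gaussian detection boundary is also the sub-Gaussian boundary, with the same constant. Adaptation carries over too, since one test matches the entire power function. In particular, the theorem applies to Fisher and Cauchy combinations of maximum-type and quadratic-type statistics.

Two propositions, corresponding to the two components of the test, drive the proof. For a finite prior $\pi$ on means, define
$$D_\pi(s)=\mathrm{KL}\Big(\int N(s\mu,sI_d)\,d\pi(\mu)\ \Big\|\ N(0,sI_d)\Big).$$

**Proposition 1.** *Let $\pi$ be a prior on finitely many $P_j\in\mathcal P$ with means $|\mu_j|\le R$. Let $\bar P_0$ be a finite mixture of product laws $P^N$ with $P\in\mathcal P$ and $\mu_P=0$. Suppose laws $\tilde P_j$ on $(\mathbb R^d)^N$ satisfy*
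$$\max_j\mathrm{KL}(\tilde P_j\|P_j^N)\le A_1,\qquad \mathrm{KL}\Big(\sum_j\pi_j\tilde P_j\,\Big\|\,\bar P_0\Big)\le A_2 .$$
*Then, for all $s,\tau>0$,*
$$D_\pi(s)\le A_2+\frac{A_1}\tau+\frac{sR^2}2\,\Pr\{\mathrm{Poisson}((1+\tau)s)\ge N\}.$$

**Proposition 2.** *For $A>0$ and $\tau,\varepsilon\in(0,1)$ there are $k$ and $m_0$, depending only on these quantities, with the following property. Let $m\ge\max\{m_0,(1+\tau)n\}$, and suppose $D_\pi((1+\tau)m)\le A$. For every Gaussian test of precision $n$, there are a statistic (2.2) of degree at most $k$ and a set $\Theta_0\ni0$ with $\pi(\Theta_0)\ge1-\varepsilon$ such that*
$$\big|E_P[T]-\beta(\mu_P)\big|\le\varepsilon\quad\text{for all }P\in\mathcal P\text{ with }\mu_P\in\Theta_0 .$$

Next, we show that (2.1) cannot be replaced by moment bounds. Call a sequence of sets $\Theta$ *undetectable* over a class of laws if every sequence of tests satisfies
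$$\inf_{\mu_P\in\Theta}E_P\psi\le\sup_{\mu_P=0}E_P\psi+o(1),$$
where $P$ ranges over the class.

**Theorem 3 (Failure of Moment Conditions).**

*(i) For each even $q\ge4$ there is $K_q<\infty$ with the following property. As $N\to\infty$, there are $d\le N^{6q^2}$ and finite sets $\Theta\subset\mathbb R^d$ against which a Gaussian test of precision $1$ has both errors tending uniformly to zero. Yet $\Theta$ is undetectable from $N$ observations over the laws satisfying*
$$\mathrm{Cov}(W)=I_d,\qquad\{E\langle u,W-\mu_P\rangle^q\}^{1/q}\le K_q|u|\quad\text{for all }u.$$

*(ii) For each $\eta>0$ there are $c_\eta>0$ and a sequence $n\to\infty$, with $d\le n^{2+\eta}$ and finite sets $\Theta\subset\mathbb R^d$, against which a Gaussian test of precision $n$ has both errors tending uniformly to zero. Yet $\Theta$ is undetectable from $N\ge n^{1+c_\eta}$ observations, for a suitable such $N$, over the laws with $\mathrm{Cov}(W)\preceq I_d$.*

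**Remark 3.** Part (i) can be realized as a two-sample compositional problem with $n_1=n_2=N$, common log-basis covariance $I_p$, and $E\max_j|\delta_j^{(k)}|^3=O\{(\log p)^{3/2}\}$; see Section S.4. It therefore lies within the setting of Li et al. (2024). There is no conflict with their theorems, which concern specific dense and sparse alternatives. It shows that their relaxation of sub-Gaussianity has a polynomial cost for other alternatives, whichever test is used.

**Remark 4.** The alternatives in part (ii) have $|\mu|\to\infty$. For such alternatives the exponent $2$ cannot be lowered. The Chen–Qin statistic from $n$ observations has mean $|\mu|^2$ and variance at most $2d/\{n(n-1)\}+4|\mu|^2/n$. It therefore detects them whenever $d=O(n^2)$.

## 4 Conclusion

For sub-Gaussian compositional data with $\log p=o(n)$, the Gaussian model determines the attainable power against every signal pattern. Under any fixed number of moments, this fails already in polynomial dimension.

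The positive result is an existence theorem. It needs a variance proxy and provides no efficient algorithm. Open questions include the smallest dimension at which failure occurs under fourth moments, the case of sub-exponential tails, and whether the variance proxy can be replaced by the covariance when $\log p=o(n)$.

## Supplement: Proofs

Throughout, $Z_t=t\mu+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^d$. A Gaussian test of precision $n$ is applied to $Z_n/n$. Tensors carry the Hilbert–Schmidt norm.

### S.1 Proof of Proposition 1

If a law $P$ satisfies (2.1), the Donsker–Varadhan inequality applied to linear functions gives, for every law $P'$ with finite divergence from $P$,
$$\mathrm{KL}(P'\|P)\ge\tfrac12|\mu_{P'}-\mu_P|^2. \tag{S.1}$$

Draw an index $I\sim\pi$. Given $I=j$, draw $(W_1,\dots,W_N)\sim\tilde P_j$, and let $Z_t=t\mu_j+B_t$ with $B$ independent of everything else. Write $W^i=(W_1,\dots,W_i)$.

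Let $D_i(t)$ be the divergence of the law of $(W^i,Z_t)$ from the product of the $W^i$-marginal of $\bar P_0$ and $N(0,tI_d)$. Then $D_0=D_\pi$ and $D_i(0)\le A_2$. Put $M_i(t)=E(\mu_I\mid W^i,Z_t)$. Duncan's (1970) formula, applied conditionally on $W^i$, states that
$$D_i(t)=D_i(0)+\tfrac12\int_0^tE|M_i(u)|^2\,du .$$
Thus $D_i$ is Lipschitz, and $D_i'=E|M_i|^2/2\le R^2/2$ almost everywhere.

For $i<N$, define
$$\Delta_i=E(W_{i+1}\mid I,W^i)-\mu_I,\qquad e_i=\tfrac12E|\Delta_i|^2 .$$
The chain rule for $\mathrm{KL}(\tilde P_j\|P_j^N)$ and (S.1) give $\sum_ie_i\le A_1$.

Under $\bar P_0$, the conditional law of $W_{i+1}$ given $W^i$ is a mixture of centered laws in $\mathcal P$. It therefore satisfies (2.1). Also, $Z$ is independent of the sample given $I$. Another use of the chain rule and (S.1) gives
$$
\begin{aligned}
D_{i+1}(t)-D_i(t)&\ge\tfrac12E\big|E(W_{i+1}\mid W^i,Z_t)\big|^2\\
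&=\tfrac12E\big|M_i(t)+E(\Delta_i\mid W^i,Z_t)\big|^2
\ \ge\ \frac{D_i'(t)}{1+\tau}-\frac{e_i}\tau .
\end{aligned}
$$
The last step uses $|a+b|^2\ge|a|^2/(1+\tau)-|b|^2/\tau$ and Jensen's inequality.

Set $F_i=D_i+(e_0+\dots+e_{i-1})/\tau$. We have shown that
$$F_i'\le(1+\tau)(F_{i+1}-F_i)\quad(i<N),\qquad F_N'\le R^2/2,\qquad F_i(0)\le A_2+A_1/\tau .$$
Let $K_t$ be a Poisson process of rate $1+\tau$, stopped on reaching $N$. The function $H(t)=EF_{K_t}(s-t)$ is Lipschitz on $[0,s]$. For almost every $t$,
$$H'(t)=E\big[(1+\tau)(F_{K_t+1}-F_{K_t})(s-t)\,1\{K_t<N\}\big]-EF'_{K_t}(s-t)\ge-\frac{R^2}2\Pr(K_s=N).$$
Integrate over $[0,s]$, and use $H(0)=D_\pi(s)$ and $H(s)\le A_2+A_1/\tau$. ∎

### S.2 Proof of Proposition 2

Let $\gamma$ be the standard Gaussian measure and $O_t$ the Ornstein–Uhlenbeck semigroup. We use four published facts, all uniform in the dimension.

- **(a)** For $1<w<\infty$, $O_t$ extends analytically to contractions of $L^w(\gamma)$ on the sector $|\arg t|<\frac\pi2(1-|2/w-1|)$ (Stein, 1970, Chapter III).
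- **(b)** For $1<w'\le2$, $\|O_th\|_2\le\|h\|_{w'}$ whenever $e^{-2t}\le w'-1$ (Nelson, 1973).
- **(c)** If $X,X'$ are $\rho$-correlated standard Gaussian vectors, $0<\rho<1$ and $u=1-\rho$, then $Ef_1(X)f_2(X')\ge\|f_1\|_u\|f_2\|_u$ for $f_1,f_2\ge0$ (Borell, 1982).
- **(d)** If $E(X'\mid X)=0$ for real $X,X'\in L^3$, then $\|X+X'\|_3^2\le\|X\|_3^2+2\|X'\|_3^2$ (Rio, 2009, Proposition 2.1).

**Step 1: polynomial approximation.** Fix $t_1>0$, $w>2$ and $\kappa>0$. We claim that some $k$ has the following property in every dimension. For each $f_0:\mathbb R^d\to[0,1]$, the function $O_{t_1}f_0$ is within $\kappa$ in $L^w(\gamma)$ of a polynomial of degree at most $k$.

Suppose not, and let $w'$ be the conjugate exponent. By Hahn–Banach, for every $k$ there are a $[0,1]$-valued $f_k$ and a function $h_k$ with $\|h_k\|_{w'}\le1$, orthogonal to all polynomials of degree at most $k$, such that $\langle O_{t_1}f_k,h_k\rangle\ge\kappa$.

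By (a), the functions $a_k(t)=\langle O_tf_k,h_k\rangle$ are analytic and bounded by $1$ on a fixed sector. Choose $t_0$ with $e^{-2t_0}=w'-1$. By (b), $O_{t_0}h_k$ has $L^2$ norm at most $1$, and it has no Hermite component of degree at most $k$. Hence $|a_k(t)|\le e^{-k(t-t_0)}$ for real $t>t_0$. Vitali's theorem gives $a_k\to0$ throughout the sector. This contradicts $a_k(t_1)\ge\kappa$.

**Step 2: approximation under most alternatives.** Put
$$s=(1+\tau)m,\qquad\rho=(1+\tau)^{-1/2},\qquad u=1-\rho,\qquad w=2/u.$$
Let $L=L(Z_s)$ be the likelihood ratio of the $\pi$-mixture to the null. Under the mixture, $E(\log L)_+\le A+1$. With $\Lambda=\exp\{4(A+1)/\varepsilon\}$, two applications of Markov's inequality show that
$$\Theta_1=\{\mu:\Pr\nolimits_\mu(L\le\Lambda)\ge1/2\}$$
has $\pi(\Theta_1)\ge1-\varepsilon/2$.

Define $f=E\{\varphi(Z_n/n)\mid Z_m\}$. By sufficiency, this function does not depend on $\mu$. It takes values in $[0,1]$, and $E_\mu f=\beta(\mu)$. Since $\sqrt{n/m}\le\rho$, as a function of $Z_m/\sqrt m$ it equals $O_{\log(1/\rho)}f_0$ for some $[0,1]$-valued $f_0$. Step 1 gives a polynomial $g$ in $Z_m/m$ with $E_0|g-f|^w\le\kappa^w$.

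Under each $\mu$, the centered and standardized versions of $Z_m$ and $Z_s$ are $\rho$-correlated. For $\mu\in\Theta_1$, fact (c) gives
$$\big\{\tfrac12E_\mu(g-f)^2\big\}^{1/u}\le E_\mu\big[|g-f|^w1\{L\le\Lambda\}\big].$$
The $\pi$-average of the right side equals $E_0[|g-f|^wL1\{L\le\Lambda\}]$, which is at most $\Lambda\kappa^w$. Choose $\kappa$ small in terms of $A,\tau,\varepsilon$. Markov's inequality then gives a set $\Theta_0\ni0$ with $\pi(\Theta_0)\ge1-\varepsilon$ on which
$$E_\mu(g-f)^2\le\varepsilon^2/16. \tag{S.2}$$
The degree $k$ of $g$ depends only on $A,\tau,\varepsilon$.

**Step 3: replacement.** Fix $P\in\mathcal P$ with $\mu=\mu_P\in\Theta_0$, and put $\zeta_i=W_i-\mu$. The statistic (2.2) can be written as
$$T=\sum_{|S|\le k}c_S[\zeta_i:i\in S],\qquad c_S=\frac{\nabla^{|S|}\Gamma(\mu)}{(m)_{|S|}},$$
where $S$ ranges over subsets of $\{1,\dots,m\}$. Indeed, both expressions are symmetric and affine in each $W_i$, and both equal $\Gamma(x)$ when all $W_i=x$. Such a function is unique. In particular $E_PT=\Gamma(\mu)$, which is within $\varepsilon/4$ of $\beta(\mu)$ by (S.2).

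Let $v_l=|\nabla^l\Gamma(\mu)|^2/(l!\,m^l)$. Parseval's identity for the Hermite expansion gives $\sum_lv_l=E_\mu g^2\le4$. Moreover $\sum_{|S|=l}|c_S|^2=v_lm^l/(m)_l$.

Suppose first that the $\zeta_i$ are standard Gaussian, and evaluate $g$ at the sample mean. Gaussian integration by parts gives $E(Tg)=\sum_lv_l$. Therefore
$$E(T-g)^2=\sum_{l\le k}v_l\{m^l/(m)_l-1\}=O_k(1/m).$$
With $F(x)=\operatorname{dist}(x,[0,1])$, (S.2) yields $EF(T)\le\varepsilon/4+O_k(m^{-1/2})$ in the Gaussian case.

For general $P$, (2.1) implies $\mathrm{Cov}(\zeta_i)\preceq I_d$. Add to each $\zeta_i$ an independent centered Gaussian vector that makes its covariance $I_d$. Since $F$ is convex and $T$ is affine in each argument, this cannot decrease $EF(T)$. The new vectors, like Gaussian ones, satisfy $\|\langle v,\zeta_i\rangle\|_3\le K|v|$ for an absolute constant $K$.

For any independent centered vectors with this property, and any tensors $b_S$,
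$$\Big\|\sum_Sb_S[\zeta_i:i\in S]\Big\|_3^2\le\sum_S(2K^2)^{|S|}|b_S|^2. \tag{S.3}$$
To prove this, write the sum as $H_0+\sum_{r\le d}H_r\zeta_{m,r}$, where the $H_r$ do not involve $\zeta_m$. By (d) and Minkowski's inequality, its squared norm is at most $\|H_0\|_3^2+2K^2\sum_r\|H_r\|_3^2$. Induction on $m$ gives (S.3).

By symmetry, $\sum_{S\ni i}|c_S|^2\le(k/m)\sum_S|c_S|^2$. So (S.3) shows that the part of $T$ involving $\zeta_i$ has $L^3$ norm $O_k(m^{-1/2})$.

Convolve $F$ with the $N(0,\sigma^2)$ density. This changes $F$ by at most $\sigma$ and bounds its third derivative by $\sigma^{-2}$. Now replace the $\zeta_i$ by standard Gaussian vectors, one at a time. The first two Taylor terms have equal expectations at each replacement, so the total error is $O_k(\sigma+\sigma^{-2}m^{-1/2})$. Taking $\sigma=m^{-1/6}$ gives
$$E_PF(T)\le\varepsilon/4+O_k(m^{-1/6}).$$
Since $|[T]-T|=F(T)$, the proposition follows for $m\ge m_0$. ∎

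### S.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Take $c=1/3200$, $\tau=\eta/10$, $\varepsilon_1=\varepsilon/3$ and $R=e^{c\eta^2N}$. A Gaussian test can be simulated at any higher precision, so we may assume $n=N/(1+\eta)$.

*Reduction to finite priors.* Replace $W_i$ by $(W_i+\sqrt\tau\,\zeta_i')/\sqrt{1+\tau}$, with independent standard Gaussian $\zeta_i'$. The new law belongs to $\mathcal P$ and has a Lebesgue density. In terms of the rescaled mean, the Gaussian test has precision $n'=(1+\tau)n$. We work with these laws and continue to write $\beta$ for the power function. Put $m=\lceil(1+\tau)n'\rceil$ and $s=(1+\tau)m$. For large $N$ we have $(1+\tau)^2s\le N$.

Tests form a weak-* compact convex subset of $L^\infty$, and each map $\psi\mapsto E_P\psi$ is weak-* continuous. It therefore suffices to satisfy any finite collection of the constraints (3.1) and (3.2). By the separating hyperplane theorem, it suffices to satisfy their averages under any two finite priors.

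So let $\bar P_0$ be a finite null mixture. Let $\pi$ be a prior on alternatives $P_j$ with $|\mu_j|\le R$, and put $\bar P_1=\sum_j\pi_jP_j^N$. We will find $\psi$ such that
$$E_{\bar P_0}\psi\le\beta(0)+2\varepsilon_1,\qquad E_{\bar P_1}\psi\ge\sum_j\pi_j\beta(\mu_j)-2\varepsilon_1. \tag{S.4}$$

*Screening.* Let $\mathcal A=\{d\bar P_1/d\bar P_0\le1/\varepsilon_1\}$ and $J=1-1_{\mathcal A}$. Then $E_{\bar P_0}J\le\varepsilon_1$. Define
$$\mathcal J=\{j:P_j^N(\mathcal A)\ge\varepsilon_1\}.$$
For $j\notin\mathcal J$, the rule $J$ has power at least $1-\varepsilon_1$. If $\pi(\mathcal J)\le\varepsilon_1$, then $\psi=J$ satisfies (S.4).

*The remaining alternatives.* Otherwise, let $\pi'=\pi(\cdot\mid\mathcal J)$ and $\tilde P_j=P_j^N(\cdot\mid\mathcal A)$ for $j\in\mathcal J$. Then
$$\mathrm{KL}(\tilde P_j\|P_j^N)\le\log(1/\varepsilon_1),\qquad\sum_j\pi_j'\tilde P_j\le\varepsilon_1^{-2}1_{\mathcal A}\bar P_1\le\varepsilon_1^{-3}\bar P_0 .$$
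Since $(1+\tau)s\le N/(1+\tau)$, the Chernoff bound gives
$$\Pr\{\mathrm{Poisson}((1+\tau)s)\ge N\}\le e^{-\tau^2N/8}=R^{-4}.$$
For large $N$ we have $sR^{-2}/2\le1$. Proposition 1 therefore yields
$$D_{\pi'}(s)\le(3+1/\tau)\log(1/\varepsilon_1)+1 .$$
This bound depends only on $\varepsilon$ and $\eta$. Apply Proposition 2 to $\pi'$, with precision $n'$ and accuracy $\varepsilon_1$, and set $\psi=\max\{J,[T]\}$.

The null rejection probability is at most $\beta(0)+2\varepsilon_1$. The power is at least $\beta(\mu_j)-\varepsilon_1$, except on a set of indices of $\pi$-mass at most $\varepsilon_1$. This proves (S.4), and hence (3.1) and (3.2) with $2\varepsilon_1$ in place of $\varepsilon$.

*Long signals.* If $\log d\le c\eta^2N$, then $d\le R$. The mean $\bar W$ of the original sample satisfies $E|\bar W-\mu_P|^2\le R/N$. Reject also when $|\bar W|>R/2$. This adds at most $4/N$ to the size and gives power at least $1-4/N$ whenever $|\mu_P|>R$. For large $N$, $4/N\le\varepsilon_1$. ∎

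**Proof of Theorem 2.** We may assume $\eta<1$. Write $1+\eta=(1+\eta')^2$. Choose $N\to\infty$ with $\log p=o(N)$ and $N=o\{\min(n_1,n_2)\}$.

Form $N$ disjoint blocks of size $a_k=\lfloor n_k/N\rfloor$ in group $k$, and take differences of the block averages of the centered log-ratios. These differences are i.i.d. with mean $\mu$. Their variance proxy satisfies, eventually,
$$G\big(\Omega^{(1)}/a_1+\Omega^{(2)}/a_2\big)G\preceq(1+\eta')NV .$$
Standardize by $\{(1+\eta')NV\}^{-1/2}$ on the hyperplane $1_p^\perp$. The resulting law is in $\mathcal P$, and the Gaussian benchmark has precision $N/(1+\eta')$. Apply Theorem 1 with $\varepsilon\to0$ slowly. ∎

### S.4 Proof of Theorem 3

**Step 1: the distributions.** Let $q\ge2$ be even, and let $\mathbb F$ be a field whose size $Q$ is a power of $2$. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Fix integers $l,m\ge1$ and $b\le Q$, and an amplitude $A>0$. Coordinates are indexed by $(x,y)\in\mathbb F^l\times\mathbb F^m$, so $d=Q^{l+m}$.

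Give the $x$-variables weight $1$ and the $y$-variables weight $q-1$. Let $\mathcal V_j$ be the space of formal polynomials in $(x,y)$ of weighted degree at most $j$. Put
$$k=(q-1)mb,\qquad h=(k+1)^l,\qquad v=A^2/Q^m .$$

Let $\gamma:\mathbb F^l\to\mathbb F^m$ and $\omega:\mathbb F^l\to\mathbb F$ be independent uniform polynomial maps of degree at most $q-1$. By interpolation, their values at any $q$ distinct points are independent and uniform. For $g\in\mathcal V_k$, write $g\circ\gamma$ for $g(x,\gamma(x))$. This lies in the space of polynomials in $x$ of degree at most $k$, which has dimension at most $h$.

For $g\in\mathcal V_k$ and $\iota\in\{0,1\}$, let $P_{g,\iota}$ be the law of
$$W(x,y)=A\,1\{y=\gamma(x)\}\,\chi\big(g(x,y)+(1-\iota)\omega(x)\big).$$
The blocks $W(x,\cdot)$ are $q$-wise independent, and each has second-moment matrix $vI$.

The law $P_{g,0}$ has mean zero and covariance $vI_d$. The law $P_{g,1}$ has mean $\mu_g(x,y)=AQ^{-m}\chi(g(x,y))$, with
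$$|\mu_g|^2=r^2:=vQ^l .$$
Its covariance is $v(I_d-\Pi_g)$, where $\Pi_g$ is an orthogonal projection of rank $Q^l$.

**Step 2: separating random graphs.** Let $\gamma_1,\dots,\gamma_N$ be independent copies of $\gamma$. We claim that, with probability at least $1-N^2h/b^m$, there are $f_1,\dots,f_N\in\mathcal V_{k-q+1}$ such that
$$f_i\circ\gamma_j=1\{i=j\}\quad\text{as formal polynomials, for all }i,j. \tag{S.5}$$

Fix $i$ and the maps $\gamma_j$ for $j\ne i$. Let $\mathcal I\subset\mathcal V_{k-q+1}$ consist of those $f$ with $f\circ\gamma_j=0$ for all $j\ne i$. Its codimension is at most $Nh$.

Call $\gamma$ *bad* if $1\notin\{f\circ\gamma:f\in\mathcal I\}$. For bad $\gamma$, choose a linear functional $\lambda_\gamma$ on polynomials in $x$ that vanishes on this subspace and has $\lambda_\gamma(1)=1$.

Fix $S\subset\mathbb F$ with $|S|=b$. For $u\in S^m$, let $\ell_u$ be the product Lagrange polynomial that equals $1$ at $u$ and $0$ elsewhere on $S^m$. For any $\gamma$, the polynomial $\ell_u(y-\gamma(x))$ has weighted degree at most $(q-1)m(b-1)\le k-q+1$. Its restriction to the translate $\gamma+u'$, for $u'\in S^m$, is the constant $1\{u=u'\}$.

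It follows that the functionals
$$f\mapsto\lambda_{\gamma+u}\big(f\circ(\gamma+u)\big),\qquad u\in S^m\text{ with }\gamma+u\text{ bad},$$
are linearly independent. They all vanish on $\mathcal I$. So at most $Nh$ of the $b^m$ translates are bad. Each translate of a uniform $\gamma$ is uniform, and thus $\Pr(\gamma_i\text{ is bad})\le Nh/b^m$. A union bound over $i$ proves the claim.

**Step 3: indistinguishability.** Draw $g$ uniformly from $\mathcal V_k$, and then draw $N$ observations from $P_{g,0}$. On the event (S.5), set
$$g'=g+\sum_if_i\omega_i\in\mathcal V_k .$$
Conditionally on all $\gamma_i$ and $\omega_i$, the polynomial $g'$ is uniform. Also $g'\circ\gamma_i=g\circ\gamma_i+\omega_i$. On this event, the observations thus have exactly the law obtained from $P_{g',1}$. The uniform mixtures of $P_{g,0}^N$ and $P_{g,1}^N$ are therefore within $N^2h/b^m$ in total variation.

We now thin the alternatives. Given the $\gamma_i$, the vector $(g\circ\gamma_i)_{i\le N}$ takes at most $Q^{Nh}$ values. Draw $M=Q^{2Nh}$ independent uniform polynomials. By Cauchy–Schwarz, the empirical law of this vector has expected total variation distance at most $(Q^{Nh}/M)^{1/2}$ from its true law.

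Averaging over the $\gamma_i$ gives a deterministic list $g_1,\dots,g_M$ whose $N$-sample alternative mixture is within
$$N^2h/b^m+Q^{-Nh/2} \tag{S.6}$$
of the null mixture. Put $\Theta=\{\mu_{g_j}:j\le M\}$.

In the Gaussian model of precision $n$, reject when $\max_j\langle\mu_{g_j},Z_n/n\rangle>r^2/2$. Both errors are at most $Me^{-nr^2/8}$. It remains to choose parameters such that $Q\to\infty$,
$$N^2h/b^m\to0,\qquad nr^2/(Nh\log Q)\to\infty. \tag{S.7}$$

**Step 4: proof of (ii).** Take $q=2$, $l=1$, $A^2=Q^m$ and a fixed even $m\ge4$. Then $v=1$, $r^2=Q$ and $h=mb+1$. For $j\to\infty$, set
$$Q=2^{2mj},\qquad b=2^{2(m-1)j},\qquad N=b^{m/2-1},\qquad n=2^{-j}N .$$
Then $N^2h/b^m=O(1/b)$, and $nr^2/(Nh\log Q)$ has order $2^j/j$. So (S.7) holds. Moreover, $N=n^{1+c_m}$ for a constant $c_m>0$, and
$$\frac{\log d}{\log n}=\frac{2m(m+1)}{(m-1)(m-2)-1}.$$
This is at most $2+\eta$ for large $m$.

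**Step 5: proof of (i).** For even $q\ge4$, take $m=q$, $l=q-1$, $b=N^3$ and $n=1$. Choose $Q\in[N^{3q},2N^{3q})$ and put $A=Q$. Then
$$r^2=Q,\qquad v=Q^{2-q},\qquad h=O_q(N^{3q-3}),\qquad d=Q^{2q-1}\le N^{6q^2},$$
and (S.7) holds.

For a unit vector $u$, write $\langle u,W-EW\rangle=\sum_x\zeta_x$ as a sum over blocks. The summands are centered and $q$-wise independent, with
$$\sum_xE\zeta_x^2\le v\le1,\qquad\sum_xE\zeta_x^q\le2^q\frac{A^q}{Q^m}\sum_{x,y}u(x,y)^q\le2^q .$$
The $q$th moment of the sum is the same as under full independence. Rosenthal's inequality therefore bounds it by a constant depending only on $q$.

Finally, add to each observation independent centered Gaussian noise that makes its covariance $I_d$. The moment bound persists. The added noise has covariance $(1-v)I_d$ under the null, and $(1-v)I_d+v\Pi_g$ under the alternative.

Adding the null noise under both hypotheses cannot increase the total variation distance (S.6). Changing to the alternative noise costs relative entropy at most
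$$\frac{NQ^l}4\Big(\frac v{1-v}\Big)^2=O(NQ^{3-q})\to0 .$$
By Pinsker's inequality, the two mixtures remain asymptotically indistinguishable. ∎

**Verification of Remark 3.** Let $p=d+1$, and let $U$ be a uniformly random isometry from $\mathbb R^d$ onto $1_p^\perp$. Before the Gaussian noise is added, $W$ ranges over at most $\exp\{O_q(h\log Q)\}$ points, each of squared length $vd$.

For each such point, a given coordinate of $UW$ exceeds $1$ in absolute value with probability at most $2e^{-1/(2v)}$. Since $1/v\ge Q^2$, a union bound gives a fixed $U$ with $\|UW\|_\infty\le1$ at all these points.

Let $\tilde W$ be the observation after the noise is added. Set $\delta^{(1)}=U\tilde W+\zeta1_p/\sqrt p$, with $\zeta$ an independent standard normal variable, and let $\delta^{(2)}\sim N(0,I_p)$. Both log-bases have covariance $I_p$, bounded $q$th moments of standardized projections, and the stated bound on the maximum.

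The first group's compositions are equivalent to $\tilde W$, and the second group's law is the same under both hypotheses. One Gaussian subject per group gives precision $1/2$, for which (S.7) still holds. ∎
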